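# The Role of Data Reuse in Memory-Bounded Testing and Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner with little memory can detect structure in its data by returning to examples it has already seen. Our test case is parity in $d$ dimensions. Recovering the whole parity is known to be hard even with many passes. Those bounds say little about the easier tasks of telling parity labels from random labels, or of predicting a single label. For these tasks we know of no earlier superlinear memory bound against even two passes over $d^2$ examples.

We settle the multi-pass question. A tester or predictor with $p$ passes and $S$ bits of memory needs either $pS=\Omega(d^2)$ or $2^{\Omega(d)}$ examples. This holds even if it may attach unlimited notes to each example, and in that model it is tight for every $p\le d$.

We then allow unrestricted interaction among $n\le 2^{c\sqrt d}$ examples arranged on a line or a tree. Here some link must carry $\Omega(d^2/\log^2 n)$ bits, and on suitable trees this is tight up to a factor of $\log^2 d$. As a consequence, a deep bidirectional recurrent network that predicts parities from a polynomial-length context needs depth times state size $\tilde\Omega(d^2)$.

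## 1 Introduction

Learning systems rarely look at an example only once. Training runs for several epochs, some optimizers keep a note for each example, and deep recurrent models sweep over their context once per layer. In all of these systems, storing the data is cheap. The scarce resource is the state that travels from one example to the next.

Data reuse takes two forms. A *multi-pass* learner reads its examples repeatedly in the same order. A *fully interactive* learner may also turn back at any time, so that neighboring examples can hold long conversations. We would like to know how much traveling state each form of reuse can save.

The standard benchmark is parity, where an example is a random $a\in\mathbb F_2^d$ labeled by $\langle a,\theta\rangle$. Raz [Raz16] proved that recovering $\theta$ in one pass takes $\Omega(d^2)$ bits or exponentially many examples, and multi-pass versions followed [GRT19, LTWY23, PB26]. In one pass, merely *testing* whether the labels come from a parity is just as hard [GKR20], because a tester can be rerun on fresh data to find each coordinate of $\theta$. That reduction loses its force once data is reused. Running $d$ multi-pass tests multiplies passes times memory by $d$, which leaves at best a linear bound. It thus remained possible that a second pass makes testing and prediction far cheaper than recovery.

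### 1.1 Our Results

We view each of the $n$ examples as held by a user with unlimited local memory and computation, and we charge only for messages.

**Multiple Passes.** Suppose the learner makes $p$ passes with $S$-bit messages.

1. **Lower Bounds:** If $pS\le\lfloor d/100\rfloor^2$ and $n\le 2^{\lfloor d/100\rfloor}$, its advantage in telling parity labels from random labels is $2^{-\Omega(d)}$ (Theorem 4.2). Corresponding bounds hold for predicting the label of a point announced in advance, and for the rank testing problem of Crouch et al. [CMVW16] (Section 6).
2. **Upper Bounds:** For every $p\le d$, messages of $O(d^2/p)$ bits suffice with $d+2$ examples (Theorem 4.1). The optimal message length is therefore $\Theta(d^2/p)$ all the way from linear to exponential sample sizes.

**Full Interactivity.** Now suppose users sit on a tree of maximum degree three, such as a line, and may communicate in any order.

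1. **Lower Bounds:** For $n\le2^{c\sqrt d}$, testing and prediction need $\Omega(d^2/\log^2n)$ bits on some edge, however often users are revisited (Theorem 5.2).
2. **Upper Bounds:** The dependence on $n$ is real. On a suitable tree $O(d^2\log^2d/\log^2n)$ bits per edge suffice, and on a line $O(d^2\log d/\log n)$ suffice (Theorem 5.1). At $n=2^{\sqrt d}$, a learner that can turn back needs $\tilde O(d^{3/2})$ bits per link, while one restricted to passes needs $\Omega(d^2)$.

The fully interactive bounds match within a factor of $\log^2d$ for the best tree. For the line they differ by a factor of $\log n\log d$, which we do not close.

### 1.2 Related Work

Steinhardt, Valiant and Wager [SVW16] conjectured the bound proved by Raz. Garg, Raz and Tal extended it to many concept classes [GRT18]. They also showed that two passes need $\Omega(d^{3/2})$ bits or $2^{\Omega(\sqrt d)}$ examples [GRT19]. Lyu et al. [LTWY23] obtained a quadratic bound for every constant number of passes. A recent preprint [PB26] treats a growing number of passes and gives matching algorithms. For instance, it shows that $\lceil\sqrt d\rceil$ passes need $\Theta(d^{3/2})$ bits. These multi-pass theorems concern recovering $\theta$, and they do not exclude a learner that discovers one bit of it.

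Crouch et al. [CMVW16] asked for a quadratic bound on distinguishing uniform vectors from vectors in a hidden subspace. Garg, Kothari and Raz [GKR20] proved one for a single pass. Two-party bounds for linear algebra [SW12] tolerate interaction, but they stop applying once one party holds enough examples to solve the problem alone.

Our starting point is the Bayesian resampling argument of Joseph, Mao, Neel and Roth [JMNR19]. They treat a revisited user as a fresh draw from the posterior given the transcript, and local privacy keeps that posterior near the prior. A bandwidth limit gives no such guarantee, so we create one by enlarging the transcript. Braverman et al. [BGL+24] use a related resampling idea for the multi-pass coin problem.

Several other ingredients have precedents. Raz [Raz16] labeled memory states by subspaces. Lemma 3.1 is a subspace form of density restoration [GPW17] and of the spread condition in [ALWZ21]. Analyzing passes jointly, with counters for rare events, appears in [GRT19, LTWY23]. Theorem 5.1 adapts the blockwise elimination of Blum, Kalai and Wasserman [BKW03].

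## 2 Preliminaries

Logarithms are base 2. An *example*, or *equation*, is a vector $x=(a,y)\in V=\mathbb F_2^{d}\times\mathbb F_2$. User $i$ holds $x_i$. We use three distributions on datasets.

- Under $P_0$, the examples are independent and uniform on $V$.
- Under $P_\theta$, the $a_i$ are independent and uniform, and $y_i=\langle a_i,\theta\rangle$.
- Under $P_1$, we draw $\theta\in\mathbb F_2^d$ uniformly and then sample from $P_\theta$.

The *advantage* of a tester is $|P_1[\text{accept}]-P_0[\text{accept}]|$. The output is announced by an *analyst*, who holds no example.

**Definition 2.1.** In each pass of a *$p$-pass protocol*, the analyst sends a message to user 1, each user sends a message to the next, and user $n$ sends one to the analyst. Every message has $S\ge1$ bits. It may depend on the sender's example and on everything the sender has received so far.

A $p$-pass streaming algorithm with $S$ bits of memory is the special case in which users forget earlier passes.

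**Definition 2.2.** In a *fully interactive protocol*, the users and the analyst are the vertices of a tree of maximum degree three, with the analyst at a leaf. A token starts at the analyst. Its holder chooses a neighbor and a bit, based on the holder's example and local history, and sends that neighbor the token and the bit. The protocol ends when the analyst, holding the token, announces an output. It has *bandwidth* $C$ if on every dataset each edge is crossed at most $C$ times.

An $S$-bit message can be sent with fewer than $2S$ crossings. In both models we allow shared and private coins. In lower bounds we fix the coins that maximize the advantage, so the protocol is deterministic.

**Example 2.3 (Recurrent networks).** Suppose each of $\ell$ layers scans the examples, in either direction, with an $S$-bit state. Each layer leaves an activation of any size at each position for later layers to read. This is a protocol on a line with bandwidth $O(\ell S)$. So is a two-way read-write head that carries $S$ bits and visits each example at most $\ell$ times.

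For $v=(a,y)$ and a subspace $L\subseteq V$, define
$$\chi_v(\theta)=(-1)^{\langle a,\theta\rangle+y},\qquad W_L(\theta)=\sum_{v\in L}\chi_v(\theta).$$
The density of one example $x$ under $P_\theta$, relative to $P_0$, is $1+\chi_x(\theta)$.

**Fact 2.4.** $W_L(\theta)$ equals $|L|$ if $\theta$ satisfies every equation in $L$, and equals $0$ otherwise. If $L\cap L'=\{0\}$, then $W_LW_{L'}=W_{L+L'}$. Finally, $\mathbb E_\theta W_L(\theta)\le1$.

The last statement holds because only $\chi_{(0,0)}=1$ and $\chi_{(0,1)}=-1$ have nonzero mean.

## 3 From Parity Labels to Random Labels

This section reduces both lower bounds to estimates about the protocol run on *random* labels. The reduction rests on three ideas.

1. **Publishing likely equations.** Whenever a group of users makes some sum of its examples too predictable, we append that sum to its transcript. This happens only in the analysis.
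2. **Resampling.** Given these enlarged transcripts, each group's data can be redrawn independently from its posterior.
3. **Tracking likelihoods.** For most $\theta$, the likelihood of an enlarged transcript is essentially at most that of its published equations. So while few equations are published, an event that is rare under $P_0$ is rare under $P_1$.

We first fix a family of sets of users, called *groups*. It contains all singletons and the set of all users. Each non-singleton group is the disjoint union of two designated groups, its *parts*. Its *descendants* are its parts, their parts, and so on. We assume that the users outside any group can be partitioned into at most $H$ groups. Groups will be intervals in Section 4 and subtrees in Section 5.

A *visit* to a group $I$ begins when a message enters $I$ and ends when a message next leaves it. These two messages, together with the edges they use, are the visit's *entry* and *exit*. The exit is determined by the entries so far and by the data $x_I$ of the group.

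In a multi-pass protocol every entry is *legal*. In a fully interactive protocol, an entry is legal if it follows the group's previous entries and exits in some execution. Pairing $x_I$ with the outside data of that execution shows that the visit is part of a real execution, so it ends and respects the bandwidth. To *feed* $I$ a sequence of entries is to run its visits on them in turn, stopping if an entry is not legal.

### 3.1 Step 1: Publishing Likely Equations

**Lemma 3.1.** Let $0<\rho<1$, and let $M$ be a random subspace of $V$ that always contains a fixed subspace $L_0$. There is a subspace $L$, determined by $M$, with $L_0\subseteq L\subseteq M$ and the following properties.

1. For every value $T$ of $L$ and all $v_1,\dots,v_j$ linearly independent modulo $T$,
$$\Pr[v_1,\dots,v_j\in M\mid L=T]\le\rho^j.$$
2. $\sum_T\big(\Pr[L=T]\,\rho^{\dim T-\dim L_0}\big)^{1/2}\le2$.

*Proof.* Let $\Omega_1$ be the whole probability space. While $\omega_i=\Pr[\Omega_i]$ is positive, choose a subspace $T_i\supseteq L_0$ maximizing
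$$\Pr[T_i\subseteq M\mid\Omega_i]\big/\rho^{\dim T_i-\dim L_0}.$$
Set $L=T_i$ on $\Omega_i\cap\{T_i\subseteq M\}$, and let $\Omega_{i+1}$ be the rest of $\Omega_i$. The maximum is at least 1, since $L_0$ is a candidate. So the process ends, and the $T_i$ are distinct.

Comparing $T_i$ with $T_i+\operatorname{span}(v_1,\dots,v_j)$ gives item 1. For item 2, we have $\rho^{\dim T_i-\dim L_0}\le(\omega_i-\omega_{i+1})/\omega_i$. The sum is therefore at most
$$\sum_i\frac{\omega_i-\omega_{i+1}}{\sqrt{\omega_i}}\le2\sum_i\big(\sqrt{\omega_i}-\sqrt{\omega_{i+1}}\big)=2.\qquad\blacksquare$$

Fix an integer $s\ge1$, and a threshold $\rho_I\in(0,1)$ for each group $I$.

**Definition 3.2 (Records).** The *record* of $I$ after $r$ visits is either undefined or a sequence
$$\sigma=(u_1,w_1,L_1,\dots,u_r,w_r,L_r)$$
of entries, exits and increasing subspaces. It is a function of $u_1,\dots,u_r$ and $x_I$. Write $L(\sigma)=L_r$, with $L_0=\{0\}$. A record is *small* if it is defined and $\dim L(\sigma)\le s$. Let $R(\sigma)$ be the set of $x_I$ that produce $\sigma$ from its entries, and let $q(\sigma)=|R(\sigma)|/|V|^{|I|}$.

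We build records by induction on the group and on $r$.

- For a single user holding $x$, set $L_r=\operatorname{span}(x)$ for all $r\ge1$.
- Otherwise, let $\sigma_J,\sigma_K$ be the records of the parts when the $r$-th visit to $I$ ends. Unless both are small, the record of $I$ is undefined from then on. If both are small, call $M=L(\sigma_J)+L(\sigma_K)$ the *hidden subspace*. Draw $x_I$ uniformly among the data that give the same previous record and, on entry $u_r$, give exit $w_r$ with both parts small. Apply Lemma 3.1 to the resulting law of $M$, with base $L_{r-1}$ and threshold $\rho_I$. The resulting function of $M$ is $L_r$.

Thus, if $I$ is not a singleton, $x_I$ is uniform on $R(\sigma)$, and $v_1,\dots,v_j$ are independent modulo $L(\sigma)$, then
$$\Pr[v_1,\dots,v_j\in M]\le\rho_I^{\,j}.\tag{1}$$
For the empty record we take $M=\{0\}$. We always have $L(\sigma)\subseteq M$ and $\dim M\le2s$.

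### 3.2 Step 2: Resampling from the Posterior

**Lemma 3.3.**

1. Under $P_0$, condition on the data outside $I$ and on the defined record $\sigma$ of $I$ after $r$ visits. Then $x_I$ is uniform on $R(\sigma)$, and the next entry, if any, is determined.
2. Let some groups partition either the set of all users, or a group that is fed prescribed entries. Stop at a specified message crossing their boundaries. The data that produce given defined records $\sigma_1,\dots,\sigma_m$ at that moment form either the empty set or $R(\sigma_1)\times\dots\times R(\sigma_m)$. These records determine all messages that have crossed the boundaries, and their order.

*Proof.* Every element of $R(\sigma)$ answers the entries of $\sigma$ with the exits of $\sigma$. By induction on messages, replacing a group's data with another element of $R(\sigma)$ changes nothing on or outside its boundary up to the given moment. Conversely, data that produce $\sigma$ lie in $R(\sigma)$ by definition. Apply this to $I$ for item 1, and to each group in turn for item 2. $\blacksquare$

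In particular, the entries of $I$ and the records of its parts determine the record $\sigma$ of $I$. Hence $R(\sigma)$ is a disjoint union of products $R(\sigma_J)\times R(\sigma_K)$.

Call a visit *wide* if it ends with a record that is defined but not small. The next lemma shows that publishing many equations takes a lot of communication.

**Lemma 3.4.** Suppose each visit to a non-singleton group $I$ has at most $2^b$ possible exits. Suppose also that, for some $\delta\le\rho_I$, every defined record of $I$ that is not small satisfies $q(\sigma)\le\delta^{\dim L(\sigma)}$. Then
$$P_0[\text{the $r$-th visit to $I$ is wide}]\le2^{r(1+b/2)}(\delta/\rho_I)^{s/2}.$$

*Proof.* Let $\sigma_r$ be the record after $r$ visits, and set
$$Y_r=\big(\rho_I^{\dim L(\sigma_r)}/q(\sigma_r)\big)^{1/2}.$$
Set $Y_r=0$ if the visit does not occur or the record is undefined. Note that $Y_0=1$.

Condition on the outside data and on $\sigma_{r-1}$. Let $\alpha_w$ be the probability of exit $w$ with a defined record. Let $\alpha_{T|w}$ be the conditional probability of then publishing $T$. By Lemma 3.3, $q(\sigma_r)=q(\sigma_{r-1})\alpha_w\alpha_{T|w}$. So the conditional mean of $Y_r$ is
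$$Y_{r-1}\sum_w\sqrt{\alpha_w}\sum_T\Big(\alpha_{T|w}\,\rho_I^{\dim T-\dim L(\sigma_{r-1})}\Big)^{1/2}\le2^{1+b/2}\,Y_{r-1},$$
by Lemma 3.1 and Cauchy–Schwarz. A wide visit has $Y_r\ge(\rho_I/\delta)^{s/2}$. Markov's inequality finishes the proof. $\blacksquare$

### 3.3 Step 3: The Likelihood of a Record

Fix $0<\eta\le1/(2n)$. Call $\theta$ *exceptional* for a record $\sigma$ of a non-singleton group if
$$\mathbb E_{x_I\sim R(\sigma)}W_M(\theta)>(1+\eta)\,W_{L(\sigma)}(\theta).$$

**Lemma 3.5.** At most a $2^{2s}\rho_I/\eta^2$ fraction of all $\theta$ are exceptional for $\sigma$.

*Proof.* Write $L=L(\sigma)$. Let $\pi_v=\Pr[v\in M]$ for $v\notin L$, and let $\pi_v=0$ for $v\in L$. Then
$$g:=\mathbb E\,W_M-W_L=\sum_v\pi_v\chi_v.$$
If $W_L(\theta)=0$, then $W_M(\theta)=0$ because $L\subseteq M$. So an exceptional $\theta$ has $W_L(\theta)\ge1$, and hence $g(\theta)>\eta$. By Parseval's identity and (1),
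$$\mathbb E_\theta\, g^2=\sum_a\big(\pi_{(a,0)}-\pi_{(a,1)}\big)^2\le\sum_v\pi_v^2\le\rho_I\,\mathbb E|M|\le2^{2s}\rho_I.$$
Now apply Markov's inequality to $g^2$. $\blacksquare$

Call a visit *degenerate* if it ends with a defined record and $L(\sigma_J)\cap L(\sigma_K)\ne\{0\}$. A visit to a single user is degenerate if that user holds the zero vector. A visit *fails for $\theta$* if it is wide, is degenerate, or ends with a record for which $\theta$ is exceptional.

Let $R_\theta(\sigma)$ be the set of $x_I\in R(\sigma)$ for which no visit to $I$ or its descendants fails for $\theta$ while $\sigma$ is produced.

**Lemma 3.6.** For every $\theta$ and every defined record $\sigma$ of a group $I$,
$$P_\theta[x_I\in R_\theta(\sigma)]\le(1+\eta)^{|I|-1}\,W_{L(\sigma)}(\theta)\,q(\sigma).$$

*Proof.* The claim is trivial for empty records. For a single user, $R(\sigma)=\{x\}$. If $x=0$, the left side is zero. Otherwise the density $1+\chi_x$ equals $W_{L(\sigma)}$.

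Now let $I$ have parts $J$ and $K$. We may assume $\theta$ is not exceptional for $\sigma$. Decompose $R(\sigma)$ into products $R(\sigma_J)\times R(\sigma_K)$. The set $R_\theta(\sigma)$ meets such a product only if $L(\sigma_J)\cap L(\sigma_K)=\{0\}$, and then only within $R_\theta(\sigma_J)\times R_\theta(\sigma_K)$. By independence, induction and Fact 2.4, the left side is at most
$$(1+\eta)^{|I|-2}\sum_{\sigma_J,\sigma_K}W_M(\theta)\,q(\sigma_J)q(\sigma_K)=(1+\eta)^{|I|-2}\,q(\sigma)\,\mathbb E_{x_I\sim R(\sigma)}W_M(\theta).$$
Since $\theta$ is not exceptional, the claim follows. $\blacksquare$

### 3.4 Combining the Steps: The Complete Reduction

**Theorem 3.7.** Let $\rho=\max_I\rho_I$. Suppose there are at most $N$ pairs $(I,r)$ for which an $r$-th visit to $I$ can occur. Suppose each such visit is wide or degenerate with probability at most $\beta$ under $P_0$. Then the advantage of the protocol is at most
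$$2n\eta+N\,2^{s(H+2)+1}\big(\beta+2^{2s}\rho/\eta^2\big).$$

*Proof.* Note that $(1+\eta)^n\le1+2n\eta\le2$.

**1. Failures are rare.** Order visits by the time they end, breaking ties in favor of smaller groups. Fix $\theta$, and suppose the first visit to fail for $\theta$ is the $r$-th visit to $I$.

Partition the users into the two parts of $I$ and at most $H$ outside groups. Let $\tau$ list the records of these groups when the visit ends. No visit to them or their descendants has yet failed. An undefined record is always preceded by a wide visit, so all records in $\tau$ are small. Lemmas 3.3 and 3.6, with $W_L\le2^s$, give
$$P_\theta[\tau\text{ and no earlier failure}]\le2^{s(H+2)+1}P_0[\tau].$$
If $I$ is a single user, we let $\tau$ contain its example in place of the records of the parts. The same bound holds because that example has density at most 2.

The pair $(\tau,\theta)$ determines whether the visit fails. Summing over $\tau$,
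$$P_\theta[(I,r)\text{ is the first failure}]\le2^{s(H+2)+1}P_0[(I,r)\text{ fails for }\theta].$$
The run under $P_0$ does not depend on $\theta$. We may therefore average over $\theta$, apply Lemma 3.5, and sum over $(I,r)$. This bounds $P_1[\text{some failure}]$ by the second term of the theorem.

**2. Runs without failures look random.** The final record $\sigma$ of the group of all users determines the output. By Lemma 3.6 and Fact 2.4,
$$P_1[\sigma\text{ and no failure}]\le(1+2n\eta)\,q(\sigma)=(1+2n\eta)\,P_0[\sigma].$$
So each output is more likely under $P_1$ than under $P_0$ by at most $2n\eta+P_1[\text{some failure}]$. $\blacksquare$

## 4 Multi-Pass Protocols

### 4.1 An Upper Bound

**Theorem 4.1.** For $1\le p\le d$ and $n\ge d+2$, there is a $p$-pass protocol with $S=O(d^2/p)$ and advantage at least $3/4$.

*Proof.* We run Gaussian elimination in batches. Each user keeps a row, initially its example. Each pass carries a list of at most $\lceil d/p\rceil$ pivot rows, initially empty. A user that has not yet supplied a pivot reduces its row by the listed pivots. It then appends the row if the $a$-part is nonzero and the list has room.

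There are at most $d$ pivots, so $p$ passes complete the elimination. In the last pass, one more bit reports whether some row equals $(0,1)$. The analyst accepts if none does, that is, if the system is consistent. This has probability 1 under $P_1$ and at most $2^{d-n}$ under $P_0$. $\blacksquare$

This protocol uses the users' local memory. For read-only algorithms, see [PB26].

### 4.2 A Matching Lower Bound

**Theorem 4.2.** Let $d$ be sufficiently large and let $s=\lfloor d/100\rfloor$. Every $p$-pass protocol with $pS\le s^2$ and $n\le2^s$ has advantage at most $2^{-s}$.

We take all intervals as groups, so $H=2$ and each pass is one visit. The parts of $[i,j]$ are $[i,j-1]$ and $\{j\}$. All groups use the threshold $\rho=2^{-20s}$. The next two claims control wide and degenerate visits respectively.

**Claim 4.3.** Every defined record $\sigma$ that is not small satisfies $q(\sigma)\le(n2^{2s-d})^{\dim L(\sigma)}$.

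*Proof.* Let $\sigma$ belong to $[i,j]$ and let $T=L(\sigma)$. Feed the entries of $\sigma$ to uniform data. Let $T_l$ be the final published subspace of $[i,l]$, with $T_{i-1}=\{0\}$. It depends only on $x_i,\dots,x_l$, and $T_l\subseteq T_{l-1}+\operatorname{span}(x_l)$.

On $R(\sigma)$, we have $\dim T_l\le s$ for $l<j$, and $T_j=T$. So $\dim T=s+1$, and $\dim(T\cap T_l)$ climbs from $0$ to $s+1$. It rises by at most one per user, and only when $x_l\in T+T_{l-1}$. Given earlier data with $\dim T_{l-1}\le s$, this has probability at most $2^{2s-d}$. A union bound over sets of $s+1$ positions proves the claim. $\blacksquare$

Degenerate visits are the main difficulty. After the first pass, user $j$ can tell the earlier users its example and ask them to produce it as a sum of theirs. We must show that they are unlikely to produce any requested vector $v$ that they have not already published.

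A direct induction loses a factor of two at each user $l$, since it suffices to have produced either $v$ or $v+x_l$. However, the loss is real only if both vectors are likely. That forces $x_l$ into a small set fixed by the earlier data. We count such coincidences and discount for them.

Fix $i$, a pass $t\ge2$, and entries $u_1,\dots,u_t$. Feed these to uniform data $x_i,x_{i+1},\dots$. For the interval $[i,l]$, define:

- $\sigma_l$, its record after pass $t-1$;
- $E_l$, the event that its record after pass $t$ is small, so that $E_l\subseteq E_{l-1}$;
- $L'_l$, its published subspace after pass $t$.

Starting from $Z_i=0$, define recursively
$$\varphi_l(v)=\mathbb E\big[2^{-Z_l}\,\mathbf 1\{E_l,\ v\in L'_l\}\ \big|\ \sigma_l\big],$$
$$A_l=\{v:\varphi_l(v)>\rho\},\qquad Z_{l+1}=Z_l+\mathbf 1\{x_{l+1}\in A_l+A_l\}.$$
If $\sigma_l$ is undefined, then $\varphi_l=0$.

**Claim 4.4.** If $\sigma_l$ is defined and $v\notin L(\sigma_l)$, then $\varphi_l(v)\le2(l-i)\rho$. Moreover, $\Pr[Z_l>s]\le2^{-57s^2}$.

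*Proof.* We prove the first statement by induction on $l$. For $l=i$, a single user publishes nothing new after the first pass, so $\varphi_i(v)=0$.

For $l>i$, condition further on $(\sigma_{l-1},x_l)$. This pair determines $\sigma_l$ and the hidden subspace $M=L(\sigma_{l-1})+\operatorname{span}(x_l)$. By (1), the pairs with $v\in M$ contribute at most $\rho$ to $\varphi_l(v)$.

Consider a pair with $v\notin M$. If $v\in L'_l$, then $v$ or $v+x_l$ lies in $L'_{l-1}$. The entries are fixed, so $x_l$ is independent of everything computed by $[i,l-1]$. The conditional expectation is thus at most
$$2^{-\mathbf 1\{x_l\in A_{l-1}+A_{l-1}\}}\big(\varphi_{l-1}(v)+\varphi_{l-1}(v+x_l)\big).$$
Neither vector lies in $L(\sigma_{l-1})$, so each term is at most $B=2(l-1-i)\rho$. There are two cases.

- If both vectors lie in $A_{l-1}$, then $x_l\in A_{l-1}+A_{l-1}$, and the expression is at most $B$.
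- Otherwise one term is at most $\rho$, and the expression is at most $B+\rho$.

Hence $\varphi_l(v)\le B+2\rho$, as required.

For the second statement, $\sum_v\varphi_l(v)\le2^s$ gives $|A_l|\le2^s/\rho$. The set $A_l$ depends only on $x_i,\dots,x_l$. So each increment of the counter has conditional probability at most $2^{2s-d}/\rho^2\le2^{-58s}$. A union bound over sets of $s$ positions gives $(n2^{-58s})^s\le2^{-57s^2}$. $\blacksquare$

*Proof of Theorem 4.2.* We bound $\beta$ in Theorem 3.7.

**Wide visits.** By Claim 4.3, Lemma 3.4 applies with $b=S$ and $\delta=2^{-97s}$. A visit is wide with probability at most $2^{2s^2}\cdot2^{-77s^2/2}\le2^{-36s^2}$.

**Degenerate visits.** For a single user the probability is $2^{-d-1}$. If a visit to $[i,j]$ is degenerate, then $x_j\neq 0$ lies in a small published subspace of $[i,j-1]$. Let $t$ be the first pass in which this happens. In pass 1, that subspace is independent of $x_j$, so $t=1$ has probability at most $2^{s-d}$.

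For $t\ge2$, use the notation above with the entries of the actual run. There are at most $2^{pS}$ sequences of entries. So Claim 4.4 and a union bound give $P_0[Z_{j-1}>s]\le2^{-56s^2}$.

Next, condition on $\sigma_{j-1}$ and on the data outside $[i,j-1]$. This fixes $u_t$ and $x_j$. By Lemma 3.3, the inside data are uniform on $R(\sigma_{j-1})$, exactly as in the definition of $\varphi_{j-1}$. So whenever $x_j\notin L(\sigma_{j-1})$, the conditional probability satisfies
$$\Pr\big[E_{j-1},\ x_j\in L'_{j-1},\ Z_{j-1}\le s\big]\le2^s\varphi_{j-1}(x_j)\le2^{s+1}n\rho\le2^{1-18s}.$$

**Conclusion.** Summing over $t\le p\le s^2$, we may take $\beta=2^{-16s}$. Also $N\le n^2p\le2^{3s}$. With $\eta=2^{-3s}$, Theorem 3.7 bounds the advantage by
$$2^{1-2s}+2^{7s+1}\big(2^{-16s}+2^{-12s}\big)\le2^{-s}.\qquad\blacksquare$$

## 5 Separating Full Interactivity from Multiple Passes

By Theorem 4.2, a multi-pass tester sends $\Omega(d^2)$ bits over each link unless it has exponentially many examples. We now show that a fully interactive tester can trade examples for bandwidth gradually, and we bound how far this trade can go.

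### 5.1 An Upper Bound for Fully Interactive Protocols

**Theorem 5.1.** Let $d^2\le n\le2^{\sqrt d}$. Advantage $1/2$ is achievable with at most $n$ users and

1. bandwidth $O(d^2\log^2d/\log^2n)$ on a suitable tree, or
2. bandwidth $O(d^2\log d/\log n)$ on a line.

*Proof.* Let $m_0=\lfloor\log(n/3)/\log(d+1)\rfloor$ and $\Delta=\lceil d/m_0\rceil$. Then $\sqrt d\le\Delta=O(d\log d/\log n)$. Split the coordinates into $m\le m_0$ blocks of size at most $\Delta$. Place examples at the leaves of a complete $(\Delta+1)$-ary tree of height $m$.

Each node at height $h$ selects a nonempty set of leaves below it whose $a$-vectors sum to zero on the first $h$ blocks. A leaf selects itself. A node at height $h\ge1$ obtains block $h$ of each child's sum. These $\Delta+1$ vectors are linearly dependent. The node picks a nonempty set of children whose blocks sum to zero, and takes the union of their selections.

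At the root, the selected $a$-vectors sum to zero. The analyst accepts if the selected labels do too. The selection ignores labels, so this has probability 1 under $P_1$ and $1/2$ under $P_0$.

For item 1, replace each internal node by a path of $\Delta+1$ relay users, each adjacent to one child, with the parent attached at one end. This tree has maximum degree three and at most $3(\Delta+1)^m\le n$ users. Sums are computed by depth-first traversal, with each relay remembering whether its child was picked. An edge carries $O(\Delta^2)$ bits for its own node and $O(\Delta)$ bits for each ancestor. The total is $O(\Delta^2+m\Delta)=O(\Delta^2)$.

For item 2, put the leaves on a line in order, and let the first leaf of each node act for it. For each height, one sweep accumulates the children's blocks and brings them to their parent. A reverse sweep tells each leaf whether it is still selected. Each edge carries $O(m\Delta^2)=O(d\Delta)$ bits. $\blacksquare$

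### 5.2 A Lower Bound for Fully Interactive Protocols

**Theorem 5.2.** There is an absolute constant $c>0$ such that, for $2\le n\le2^{c\sqrt d}$, every fully interactive protocol with bandwidth $C\le cd^2/\log^2n$ has advantage at most $2^{-cd}$.

Let $H=\lceil5\log n\rceil$ and $s=\lfloor d/(100H)\rfloor$. For small enough $c$, we have $s\ge20H$ and $C\le s^2/10$. In particular, $4C\le2^s$.

By Lemma A.1, we can split the users recursively into subtrees, to depth at most $H$, so that each has at most four boundary edges. These are our groups. The users outside a group are partitioned by its sibling and the siblings of its ancestors, at most $H$ groups in all. Each group has at most $2C$ visits and eight possible exits.

The *height* of a singleton is 0. The height of any other group is one more than the larger height of its parts. A group of height $h$ uses the threshold $\rho_h$, where
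$$\rho_h=2^{10sh-d}\le2^{-90sH},\qquad\varepsilon_h=2^{3s}\rho_h,\qquad\delta_h=2^{-2s}\rho_h.$$

**Claim 5.3.** Let $I$ have height $h$.

1. Suppose $h\ge1$ and $I$ is fed prescribed entries. At the start, or at the end of a visit, condition on small records of its parts, with hidden subspace $M$. For any subspace $T$, the probability under $P_0$ that a later visit ends with both parts small and with $T$ inside the hidden subspace is at most $\delta_h^{\,\dim(T+M)-\dim M}$.
2. Let $x_I$ be uniform on $R(\sigma)$, and give $I$ one more legal entry. If $v_1,\dots,v_j$ are independent modulo $L(\sigma)$, then the probability that the next record is defined and its subspace contains all of them is at most $\varepsilon_h^{\,j}$.

*Proof.* We use induction on $h$. A single user publishes one uniform vector on its first visit and nothing afterwards. This gives item 2 for $h=0$. Now let $h\ge1$.

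**Item 1.** We may assume $\dim T\le2s$. Watch the visits to the parts one at a time, stopping if either record ceases to be small. There are at most $4C$ such visits. Let $M$ denote the current sum of the parts' subspaces, and let $k=\dim(T+M)-\dim M$. The event in question requires $k$ to fall from its initial value $k_0$ to zero.

Suppose a visit to the part $J$ publishes $L'_J$ and lowers $k$ by $j$. The new sum is $M'=M+L'_J$, and
$$(T+M)\cap M'=M+\big((T+M)\cap L'_J\big)$$
has dimension $\dim M+j$. So $L'_J$ contains $j$ vectors of $T+M$ that are independent modulo $M$. They are then also independent modulo the previous subspace of $J$.

By Lemma 3.3, given both records so far, $x_J$ is uniform on $R(\sigma_J)$ and the entry to $J$ is determined. Since $|T+M|\le2^{4s}$, item 2 for $J$ bounds the conditional probability of this drop by $(2^{4s}\varepsilon_{h-1})^j$. There are at most $(4C)^{k_0}$ ways to distribute the total drop among the visits. Item 1 follows from
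$$4C\cdot2^{4s}\varepsilon_{h-1}\le2^{8s}\rho_{h-1}=\delta_h.$$

**Item 2.** Let $T=L(\sigma)+\operatorname{span}(v_1,\dots,v_j)$. The event requires the next hidden subspace to contain $T$, so we may assume $\dim T\le2s$. Let $M$ be the current hidden subspace. By (1) and a union bound over $i$-tuples from $T$,
$$\Pr[\dim(T\cap M)-\dim L(\sigma)=i]\le(2^{2s}\rho_h)^i.$$
Given records of the parts with this value of $i$, item 1 bounds the probability of the event by $\delta_h^{\,j-i}\le\rho_h^{\,j-i}$. Summing over $i$ gives at most $(j+1)(2^{2s}\rho_h)^j\le\varepsilon_h^{\,j}$. $\blacksquare$

*Proof of Theorem 5.2.* We again bound $\beta$.

**Wide visits.** Apply item 1 of Claim 5.3 from the start, with the entries of $\sigma$ and $T=L(\sigma)$. This gives $q(\sigma)\le\delta_h^{\dim L(\sigma)}$. By Lemma 3.4 with $b=3$ and $r\le2C$, a visit is wide with probability at most
$$2^{5C-s^2}\le2^{-s^2/2}\le2^{-10sH}.$$

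**Degenerate visits.** For a single user the probability is $2^{-d-1}$. Otherwise, consider the first visit to a part after which the two parts' subspaces intersect nontrivially. That part publishes a new vector lying in the other part's subspace, which has at most $2^s$ elements. By Lemma 3.3 and item 2 of Claim 5.3, this has total probability at most $4C\cdot2^s\varepsilon_{h-1}\le2^{-90sH}$.

**Conclusion.** Take $\eta=2^{-sH}$. We have $N\le4nC\le2^{2s}$ and $H\ge5$, so $N2^{s(H+2)+1}\le2^{2sH}$. Also $\beta+2^{2s}\rho/\eta^2\le2^{-9sH}$. Theorem 3.7 bounds the advantage by
$$2n2^{-sH}+2^{-7sH}\le2^{-sH/2}\le2^{-d/400}.\qquad\blacksquare$$

## 6 Prediction and Rank Testing

### 6.1 Predicting One Label

**Corollary 6.1.** Fix $a^*\ne0$, known to everyone. Suppose a protocol meets the resource bounds of Theorem 4.2 or Theorem 5.2 for dimension $d-1$. Then under $P_1$ it outputs $\langle a^*,\theta\rangle$ with probability at most $1/2+2^{-\Omega(d)}$.

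*Proof.* After a change of basis, $a^*$ is the last unit vector. We build a tester in dimension $d-1$. Draw a shared uniform bit $z$. Each user draws a uniform bit $c_i$ and replaces $(a_i,y_i)$ with $((a_i,c_i),\,y_i+c_iz)$. Run the predictor, and accept if it outputs $z$.

Parity examples for $\theta'$ become parity examples for $(\theta',z)$. Uniform examples become uniform examples independent of $z$, on which the tester accepts with probability $1/2$. So success probability $1/2+\gamma$ gives advantage $\gamma$, with no extra communication. $\blacksquare$

Consider an $\ell$-layer bidirectional recurrent network with $S$-bit states and a context of $n\le2^{c\sqrt{d-1}}$ examples. By Example 2.3, predicting a query label with constant advantage requires $\ell S=\Omega(d^2/\log^2n)$, whatever the transition functions and activation sizes. The same bound holds for recovering $\theta$, since a learner that recovers $\theta$ can predict.

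### 6.2 Testing for a Hidden Subspace

**Corollary 6.2.** Let $k<D$, with $k$ sufficiently large. A $p$-pass protocol with $pS\le\lfloor k/100\rfloor^2$ and $n\le2^{\lfloor k/100\rfloor}$ has advantage $2^{-\Omega(k)}$ in distinguishing uniform samples of $\mathbb F_2^D$ from uniform samples of a random $k$-dimensional subspace.

*Proof.* For $k\le d<D$, apply a shared random injective linear map $\mathbb F_2^{d+1}\to\mathbb F_2^D$ to each example. This turns $P_0$ into samples from a random subspace of dimension $d+1$, and $P_1$ into samples from a random subspace of dimension $d$. By Theorem 4.2, the two acceptance probabilities differ by at most $2^{-\lfloor d/100\rfloor}$. Sum over $d\ge k$. $\blacksquare$

## A Appendix

The following decomposition is standard; compare [Fre85].

**Lemma A.1.** The tree of users can be split recursively along edges, down to singletons, with depth at most $5\log n$ and with at most four boundary edges per piece.

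*Proof.* The initial piece has one boundary edge, leading to the analyst. We use two kinds of split.

If a piece has at most three boundary edges, cut an edge that leaves at most $3/4$ of its vertices on each side. The edge from a centroid to its largest branch does this, since degrees are at most three. Each part has at most four boundary edges.

If a piece has four boundary edges, the subtree connecting them has two distinct branching vertices, again because degrees are at most three. Cut an edge between these vertices. Each part has three boundary edges.

Along any chain of pieces, each split of the second kind directly follows one of the first kind. So the depth is at most $2\log_{4/3}n\le5\log n$. $\blacksquare$
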